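# A Short Global Convergence Proof for a Modified Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence criterion of Zhu, Yan, and Peng for conjugate gradient methods whose parameter is at most the Fletcher-Reeves value in modulus. The assumptions are a bounded level set, a Lipschitz continuous gradient, and Wolfe-Powell steps along nonascent directions. If the gradients stayed away from zero, one explicit nonnegative quantity would eventually drop by a fixed amount at every step. Neither the Zoutendijk series nor a growth estimate for the directions is needed. Convergence of the same authors' three-parameter method follows under their modified line search, and for that method an $O(\varepsilon^{-2})$ iteration bound is also proved.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A nonlinear conjugate gradient (CG) method for the problem

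$$\min f(x),\quad x\in R^n, \tag{1}$$

starts from a point $x_1$ and generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{3}$$

where $g_k=g(x_k)$. It stops if $g_k=0$. We write $f_k=f(x_k)$ and use the Euclidean norm. For fixed $0<\delta<\sigma<1$, the Wolfe-Powell conditions are

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k, \tag{4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{5}$$

The strong Wolfe-Powell search also requires $g_{k+1}^Td_k\le-\sigma g_k^Td_k$. The modified search used by Zhu, Yan, and Peng [1] consists of (4), (5), and

$$g_{k+1}^Td_k\le0. \tag{6}$$

A method is called globally convergent if either $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$.

Much of the convergence theory concerns the Fletcher-Reeves (FR) parameter [2],

$$\beta_k^{\mathrm{FR}}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},$$

and rests on the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ [3, 4]. Al-Baali [5] proved convergence of the FR method under the strong search with $\sigma<1/2$. Gilbert and Nocedal [6] extended this to $|\beta_k|\le\beta_k^{\mathrm{FR}}$. Dai and Yuan [7] and Dai et al. [8] treated larger $\sigma$, assuming descent. Dai and Yuan [9] gave a general condition on $\beta_k$ for the strong search, and Dai [10] did so for (4) and (5) alone. Recently, Lucambio Pérez and Prudente [11] obtained FR convergence results in vector optimization.

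The main results of [1] concern the modified search, for objectives with a bounded level set and a Lipschitz continuous gradient. The first is the criterion that $|\beta_k|\le\beta_k^{\mathrm{FR}}$ implies global convergence [1, Theorem 4]. Its proof combines the Zoutendijk condition with a lemma on series from [12]. The second is the convergence of a three-parameter method [1, Theorem 7].

We prove both results in full. Our contribution to the criterion is its proof, since convergence under (4) and (5) for descent directions is already known [10]. We multiply the classical quantity $\|d_k\|^2/\|g_k\|^4$ by a shifted value of the objective, after which a single one-step inequality finishes the argument. To our knowledge, this product has not been used for this purpose before.

Several ingredients are borrowed. Lemma 2 below is the usual one-step estimate behind the Zoutendijk condition. Squaring $d_k+g_k=\beta_kd_{k-1}$ and then completing a square is a device of Dai and Yuan [13]. Potential functions for CG in the strongly convex setting were studied by Karimi and Vavasis [14]. Closest in spirit is [11], where the decrease of the objective is also used to control the directions.

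Section 2 proves the criterion, and Section 3 treats the three-parameter method. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. A Short Proof of the Criterion for Global Convergence

**Assumption 1.** The level set $\Omega=\{x\in R^n\mid f(x)\le f(x_1)\}$ is bounded, and there is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

This is implied by the assumption in [1], which asks for the Lipschitz bound on a neighborhood of $\Omega$. Since $\Omega$ is compact, $f$ and $g$ are bounded on it. Throughout, put

$$p_k=-g_k^Td_k,\qquad c=\frac{\delta(1-\sigma)}{L}.$$

**Lemma 2.** *Let Assumption 1 hold, and let every step (2) satisfy $p_k\ge0$, (4), and (5). Then $f_k$ is nonincreasing, $x_k\in\Omega$, and*

$$c\,p_k^2\le(f_k-f_{k+1})\|d_k\|^2. \tag{7}$$

*Proof.* By (4), $f_k-f_{k+1}\ge\delta\alpha_kp_k\ge0$, so the iterates stay in $\Omega$. By (5) and the Lipschitz bound,

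$$(1-\sigma)p_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Multiplying by $\delta p_k/L$ gives $cp_k^2\le\delta\alpha_kp_k\|d_k\|^2\le(f_k-f_{k+1})\|d_k\|^2$. □

**Theorem 3.** *Let Assumption 1 hold. Consider the method (2), (3) with $|\beta_k|\le\beta_k^{\mathrm{FR}}$, and let every step satisfy $p_k\ge0$, (4), and (5). Then either $g_k=0$ for some $k$ or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

Under the modified search, $p_k\ge0$ is automatic, because (5) and (6) give $-\sigma p_k\le0$. Thus Theorem 3 contains [1, Theorem 4].

*Proof.* If the conclusion fails, there are constants $\eta,M>0$ with $3\eta\le\|g_k\|^2\le M$ for all $k$. The bounded monotone sequence $f_k$ has a limit $f_\infty$. Define

$$h_k=\eta+\frac{f_k-f_\infty}{c},\qquad V_k=h_{k+1}\frac{\|d_k\|^2}{\|g_k\|^4}\ge0.$$

Squaring $d_k+g_k=\beta_kd_{k-1}$ gives, for $k\ge2$,

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2-\|g_k\|^2+2p_k. \tag{8}$$

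Using (7), then (8), and then $2h_kp_k-p_k^2\le h_k^2$, we obtain

$$
\begin{aligned}
h_{k+1}\|d_k\|^2&\le h_k\|d_k\|^2-p_k^2\\
&=\beta_k^2h_k\|d_{k-1}\|^2-h_k\|g_k\|^2+2h_kp_k-p_k^2\\
&\le\beta_k^2h_k\|d_{k-1}\|^2-h_k\left(\|g_k\|^2-h_k\right).
\end{aligned} \tag{9}
$$

For all large $k$ we have $\eta\le h_k\le2\eta$, and so $h_k(\|g_k\|^2-h_k)\ge\eta^2$. Divide (9) by $\|g_k\|^4$ and use $\beta_k^2/\|g_k\|^4\le1/\|g_{k-1}\|^4$. This gives

$$V_k\le V_{k-1}-\frac{\eta^2}{M^2}$$

for all large $k$, which contradicts $V_k\ge0$. □

The weight $h_k$ works for the following reason. The troublesome term $2p_k$ in (8) is linear in $p_k$, whereas the decrease of the weight supplies the quadratic term $-p_k^2$. Hence the size of $p_k$ never has to be estimated.

*Remark 4.* Inequality (9) holds for every choice of $\beta_k$. Suppose that the FR bound in Theorem 3 is replaced by $|\beta_k|\le b_k/b_{k-1}$, where $b_k>0$ and $\sum_kb_k^{-2}=\infty$. Dividing (9) by $b_k^2$ shows that $h_{k+1}\|d_k\|^2/b_k^2$ eventually drops by at least $\eta^2/b_k^2$ at step $k$, which is again impossible. For nonzero parameters, the choice $b_k=\prod_{j=2}^k|\beta_j|$ recovers the sufficient condition $\sum_k\prod_{j=2}^k\beta_j^{-2}=\infty$ of [9, 10].

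## 3. Global Convergence of the Three-Parameter Method

### 3.1. The Formula and Its Properties

The parameter introduced in [1] is

$$\beta_k=\frac{\max\{0,\min\{(1-\lambda_k)\|g_k\|^2,\ \lambda_kg_k^T(g_{k-1}-d_{k-1})\}\}}{D_k}, \tag{10}$$

where

$$D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kg_k^Td_{k-1}+(1-\lambda_k+\mu_k+\omega_k)p_{k-1}$$

and

$$\tfrac12<\lambda_k\le1,\qquad\mu_k\ge0,\qquad\omega_k\ge0,\qquad\mu_k+\omega_k\le\lambda_k. \tag{11}$$

One induction gives all the properties we need, including in the boundary case $\mu_k+\omega_k=\lambda_k=1$.

**Lemma 5.** *Consider the method (2), (3) with parameters (10), (11) and steps satisfying (4)–(6). As long as the method has not stopped, $p_k\ge\|g_k\|^2$ and, for $k\ge2$,*

$$D_k>0,\qquad0\le\beta_k\le\tfrac12\beta_k^{\mathrm{FR}}. \tag{12}$$

*Proof.* We have $p_1=\|g_1\|^2$. Suppose that $p_{k-1}\ge\|g_{k-1}\|^2>0$. By (5), $g_k^Td_{k-1}\ge-\sigma p_{k-1}$, so

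$$
\begin{aligned}
D_k&\ge(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\bigl(1-\lambda_k+(1-\sigma)\mu_k+\omega_k\bigr)p_{k-1}\\
&\ge(2-\lambda_k-\sigma\mu_k)\|g_{k-1}\|^2\\
&>2(1-\lambda_k)\|g_{k-1}\|^2\ge0.
\end{aligned}
$$

The second line uses that the coefficient of $p_{k-1}$ is nonnegative, and the third uses $\sigma\mu_k<\lambda_k$. The numerator of (10) lies between $0$ and $(1-\lambda_k)\|g_k\|^2$, so (12) follows. Finally, (3) and (6) give $p_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge\|g_k\|^2$. □

**Theorem 6** ([1, Theorem 7]). *Let Assumption 1 hold. Consider the method (2), (3) with parameters (10), (11) and steps satisfying (4)–(6). Then either $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Lemma 5 gives $p_k\ge0$ and $|\beta_k|\le\beta_k^{\mathrm{FR}}$, so Theorem 3 applies. □

### 3.2. An Iteration Bound for the Algorithm

Algorithm A of [1] runs this method until $\|g_k\|$ falls below a tolerance. The factor $1/2$ in (12) lets us count its steps. Bounds by a fixed fraction of $\beta_k^{\mathrm{FR}}$ are a familiar hypothesis (see, e.g., [15]), and we claim no novelty for the contraction argument below. The point is that (10) always obeys such a bound.

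**Proposition 7.** *Under the hypotheses of Theorem 6, let $f_*=\min_\Omega f$. If $K$ steps are taken with $\|g_1\|,\dots,\|g_K\|\ge\varepsilon>0$, then*

$$K\le\frac{4L(f_1-f_*)}{\delta(1-\sigma)\,\varepsilon^2}. \tag{13}$$

*Proof.* Put $u_k=\|d_k\|/\|g_k\|^2$. Then $u_1\le1/\varepsilon$. By (3), (12), and the triangle inequality, $u_k\le1/\varepsilon+u_{k-1}/2$ for $2\le k\le K$. Hence $u_k\le2/\varepsilon$ for all $k\le K$. Since $p_k\ge\|g_k\|^2>0$, this gives $\|d_k\|\le2p_k/\varepsilon$, and (7) yields $f_k-f_{k+1}\ge c\varepsilon^2/4$. Summing over $k\le K$ proves (13). □

If Theorem 6 failed, a single $\varepsilon>0$ would serve for every $K$, contradicting (13). So Proposition 7 also proves Theorem 6 directly, without the criterion.

## 4. Comparison with Earlier Proofs

Write $t_k=\|d_k\|^2/\|g_k\|^4$ and $r_k=p_k/\|g_k\|^2$. The arguments in Table 1 all begin with a one-step estimate like (7) and an expansion of $\|d_k\|^2$ like (8). The table lists what each needs after that.

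Table 1: Steps needed after the two common ingredients.

| Argument | Setting | Remaining steps |
|---|---|---|
| [5, 6] | Strong search, $\sigma<1/2$ | Two-sided induction on $r_k$; $t_k=O(k)$; harmonic series; Zoutendijk condition |
| [7, 8] | Strong search, descent | Growth estimate for $t_k$; pairing of consecutive iterations; a divergent series; Zoutendijk condition |
| [1], using [12] | Modified search | Bound on $t_k$ by $\sum_{i\le k}r_i$; linear lower bound on that sum; a separate lemma on divergent series; Zoutendijk condition |
| [11, Theorem 4.3] | Vector problems, Wolfe search, $\beta_k\ge0$, sufficient descent | Cross-term lemma; infinite product; linear growth; harmonic series; Zoutendijk condition |
| Theorem 3 | (4), (5), $p_k\ge0$ | Inequality (9) |

Each of the earlier arguments in the table bounds the growth of the directions over the whole run and then shows that one series both converges and diverges. The proof of Theorem 3 omits both stages and only compares step $k$ with step $k-1$. It covers both signs of $\beta_k$ and every $\sigma<1$. Since it never divides by $p_k$ or $\|d_k\|$, it also covers the degenerate steps with $p_k=0$ that the criterion allows.

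## 5. Conclusion

For a bounded level set and a Lipschitz continuous gradient, the criterion of [1] follows from the one-step Wolfe-Powell estimate and one completed square, once $\|d_k\|^2/\|g_k\|^4$ is weighted by a shifted objective value. Under the modified line search, the three-parameter formula never exceeds half the FR value. This yields its global convergence together with the explicit bound (13).

## References

[1] T. Zhu, Z. Yan, and X. Peng, "A modified nonlinear conjugate gradient method for engineering computation," *Mathematical Problems in Engineering*, vol. 2017, Article ID 1425857, 11 pages, 2017.

[2] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[3] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, pp. 37–86, North-Holland, Amsterdam, 1970.

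[4] P. Wolfe, "Convergence conditions for ascent methods," *SIAM Review*, vol. 11, no. 2, pp. 226–235, 1969.

[5] M. Al-Baali, "Descent property and global convergence of the Fletcher-Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, no. 1, pp. 121–124, 1985.

[6] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[7] Y. H. Dai and Y. Yuan, "Convergence properties of the Fletcher-Reeves method," *IMA Journal of Numerical Analysis*, vol. 16, no. 2, pp. 155–164, 1996.

[8] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM Journal on Optimization*, vol. 10, no. 2, pp. 345–358, 1999.

[9] Y. H. Dai and Y. Yuan, "A note on the nonlinear conjugate gradient method," *Journal of Computational Mathematics*, vol. 20, no. 6, pp. 575–582, 2002.

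[10] Y. H. Dai, "Convergence analysis of nonlinear conjugate gradient methods," in *Optimization and Regularization for Computational Inverse Problems and Applications*, Springer, Berlin, 2010.

[11] L. R. Lucambio Pérez and L. F. Prudente, "On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization," arXiv:2611.37617, 2026.

[12] Y. H. Dai and Y. Yuan, *Nonlinear Conjugate Gradient Method*, Science Press of Shanghai, Shanghai, 2000.

[13] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, no. 1, pp. 177–182, 1999.

[14] S. Karimi and S. Vavasis, "A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent," arXiv:1712.09498, 2017.

[15] L. R. Lucambio Pérez and L. F. Prudente, "Nonlinear conjugate gradient methods for vector optimization," *SIAM Journal on Optimization*, vol. 28, no. 3, pp. 2690–2720, 2018.
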